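\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Range}{Range}

\begin{document}
\title{\bf Rectified consensus for overload-free current sharing\\ in DC microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary controllers for DC microgrids equalize per-unit currents in order to protect the generators. We show that linear consensus cannot guarantee this protection during transients. Take any linear consensus protocol for identical units that shares current, with bounded voltages, between two units. On a line of $5n+1$ units with suitable, widely spread resistances and link weights, a load step of $1$~A drives some current above $4^n-1$~A.

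We then show that rectifying the input of the standard consensus integrator removes the overshoot. Starting from rest, no per-unit current ever exceeds the largest initial one, and the currents converge to exact sharing. This holds for all ratings, all connected $RL$ networks, ZIP loads, and directed, switching, uniformly strongly connected communication with bounded delays. It requires primary loops with monotone step responses and gains that pass a local test. Among continuous memoryless local laws that vanish at consensus, rectification is necessary. For constant-current loads, a sufficiently slow outer loop restores the average voltage, with an overshoot at most proportional to its gain.
\end{abstract}

\section{Introduction}
In a DC microgrid (mG), Distributed Generation Units (DGUs) supply loads through a network of power lines. Primary controllers make the DGUs behave as voltage sources. A secondary layer then adjusts the voltage references until each DGU carries a current proportional to its rating. The purpose of this \emph{current sharing} is to prevent overloads. A second goal, \emph{voltage balancing}, is to bring the average voltage to its nominal value.

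Tucci, Meng, Guerrero and Ferrari-Trecate \cite{tucci} studied the simplest such layer, in which each DGU integrates the differences between its per-unit current and those of its communication neighbors. The closed loop is governed by $\LL D\MM$, where $\LL$ and $\MM$ are the communication and electrical Laplacians and $D$ contains the inverse ratings. They proved convergence when the ratings are equal or $\LL D\MM=\MM D\LL$, and gave an unstable example in which both conditions fail. Their analysis assumes identical primary loops and ideal bidirectional links. Delays and packet drops were left open.

Later controllers \cite{trip,cucuzzella,nahata} allow arbitrary ratings and unrelated graphs, by using symmetric communication and regulating a rating-weighted voltage average. Recent work addresses voltage containment \cite{skaga} and the joint design of gains and communication topology \cite{najafirad}. Stability, however, does not say how large a current can become before it settles. The usual argument for consensus, that the largest value cannot grow \cite{moreau}, does not apply here. A DGU that lowers its voltage sheds current onto its \emph{electrical} neighbors, and it may not communicate with them. Even $e^{-t\MM^2}$ is not a contraction in the maximum norm on a connected unweighted graph, unless the graph is complete \cite{gregorio}.

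\paragraph{Paper contributions.}
We first show that the transient problem is severe and that no linear consensus protocol avoids it. For every such protocol that works for two identical DGUs, the worst peak current over mGs of $N$ units grows at least exponentially in $N$. An exponentially small gain error in one current signal can also cause instability (Theorem~\ref{thm:linear}). These worst cases use widely spread weights. They differ from the instabilities of high-order consensus in \cite{tegling}, since the overload already occurs for the first-order law of \cite{tucci} with equal ratings, which is stable on every network.

Our main result is that one change to that law removes the overload: the DGUs only ever \emph{raise} their references. Suppose that the primary loops have monotone step responses and that each gain passes a test involving one DGU and its own lines. Then, from rest, the largest initial per-unit current is never exceeded and current sharing is reached (Theorem~\ref{thm:main}). No relation is needed among ratings, lines and communication weights. The communication graph can be directed and switching, provided that it is strongly connected over time, and the gains do not depend on the delay bound. Constant-power loads of any size are allowed. We know of no earlier distributed secondary controller with these guarantees.

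Proposition~\ref{prp:necessary} shows that continuous memoryless local laws must be one-sided to have this property. One-sided action increases the voltages. We bound the increase explicitly for an ideal mG (Proposition~\ref{prp:explicit}) and, for constant-current loads, remove it with a slow outer loop (Theorem~\ref{thm:balance}).

One-sided adjustment is an old idea. Parallel power supplies with a common ``share bus'' raise their references toward the module with the largest current \cite{jordan}, and auction algorithms only raise prices \cite{bertsekas}. Unilateral consensus among agents that control their own states is studied in \cite{manfredi}. In our setting there is no common signal, and each action changes other agents' currents through a second graph. Our gain test is a non-oscillation condition of the kind used for delay equations \cite{gyori}. The proof of Theorem~\ref{thm:linear} uses the link between weighted least squares and oblique projections \cite{stewart,bental}.

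\paragraph{Paper organization.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:secondary} presents the limits of linear consensus and the rectified law, which is analyzed in Section~\ref{sec:analysis}. The longer proofs are in the appendices.

\paragraph{Notation and basic definitions.}
For $v\in\mathbb R^N$, $\|v\|$ is the maximum norm, $\langle v\rangle$ is the average, and $\osc v=\max_i v_i-\min_i v_i$. We write $[a]_+=\max(a,0)$, componentwise for vectors, and $\mathbf e_i$ for the coordinate vectors. The Laplacian of weights $a_{ij}\ge0$ acts as $(\LL v)_i=\sum_j a_{ij}(v_i-v_j)$. For a connected undirected graph, let $\mathcal R$ be the largest effective resistance between two nodes. The variational definition of effective resistance gives
\begin{equation}\label{eq:reff}
(\osc v)^2\le \mathcal R\, v^T\LL v .
\end{equation}
For a finite measure $\mu$ on $[0,\infty)$, we set $(\mu*u)(t)=\int u(t-s)\,\mu(ds)$. Differential relations hold almost everywhere.

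\section{Primary control and electrical model}\label{sec:model}
The mG has $N\ge2$ DGUs. DGU $i$ has rating $r_i>0$, voltage $V_i$, output current $I_{ti}$ and per-unit current $y_i=I_{ti}/r_i$. We put $D=\mathrm{diag}(1/r_i)$ and $r_\Sigma=\sum_i r_i$. The lines form a connected graph $\mathcal G_{el}$, with resistances $R_{ij}>0$ and inductances $L_{ij}\ge0$. The Laplacian of the weights $1/R_{ij}$ is $\MM$. The model is
\begin{equation}\label{eq:plant}
V_i=V_{ref}+F_i(s)\,\Delta V_i,\qquad
L_{ij}\dot I_{ij}=V_i-V_j-R_{ij}I_{ij},\qquad
I_{ti}=I_{Li}(V_i)+\sum_{j\in\mathcal N_i^{el}}I_{ij}.
\end{equation}
Here $\Delta V_i$ is the secondary correction, $F_i$ is the closed primary loop, $I_{Li}$ is the load current, and $\mathcal N_i^{el}$ is the set of electrical neighbors. The secondary-level models of \cite{tucci} have $L_{ij}=0$, constant loads, and either $F_i=1$ or a common first-order lag.

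\begin{ass}\label{ass:plant}
Each $F_i$ is rational, proper and stable, has $F_i(0)=1$, and has a nonnegative, nondecreasing step response. For $V\ge V_i(0)$, each load can be written as $I_{Li}=\Phi_i-\Psi_i$, where $\Phi_i$ and $\Psi_i$ are nondecreasing $C^1$ functions, $\Phi_i'\le G_i$ for a constant $G_i$, and $\Psi_i$ is bounded.
\end{ass}

This covers unit gains and cascades of first-order lags, which may differ among DGUs. If $V_i(0)>0$, it also covers every ZIP load $G_iV+\bar I_i+P_i/V$ with $G_i,P_i\ge0$.

The mG \emph{starts from rest} if $\Delta V$ is constant and \eqref{eq:plant} is in steady state for $t\le0$. The initial currents need not be shared. We call the mG \emph{ideal} if $F_i=1$, $L_{ij}=0$ and the loads are constant. In that case
\begin{equation}\label{eq:ideal}
y=D(\MM V+I_L),\qquad \dot y=D\MM u,\qquad u=\tfrac{d}{dt}\Delta V .
\end{equation}

\section{Secondary control based on linear and rectified consensus}\label{sec:secondary}
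\subsection{Control objectives}
\begin{definition}
\emph{Current sharing} is achieved if $\osc y(t)\to0$, and \emph{voltage balancing} is achieved if $\langle V(t)\rangle\to V_{ref}$. A trajectory is \emph{overload-free} if
\[
y_i(t)\le\max_j y_j(0)\qquad\text{for all $i$ and all }t\ge0 .
\]
\end{definition}
On an overload-free trajectory, if all DGUs start below their ratings then they stay below them. The property is one-sided: it does not prevent a current from falling below the smallest initial one.

\subsection{Overload under linear consensus}
The controller of \cite{tucci} is
\begin{equation}\label{eq:linear}
\tfrac{d}{dt}\Delta V_i=\sum_j a_{ij}(y_j-y_i),\qquad a_{ij}=a_{ji}\ge0 .
\end{equation}
In this subsection the ratings equal one, the lines are resistive and the loads are constant, so that $y=\MM V+I_L$. We replace \eqref{eq:linear} and the primary loops by an arbitrary \emph{linear consensus protocol}
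\begin{equation}\label{eq:protocol}
\dot x=A(\LL)x+B(\LL)y,\qquad V=V_{ref}\one+C(\LL)x,\qquad x(0)=0 .
\end{equation}
Here $A(\lambda)=\sum_k\lambda^kA_k$ is a real matrix polynomial that does not depend on the mG, $A(\LL)=\sum_k\LL^k\otimes A_k$, and $B$, $C$ are defined likewise. Thus all DGUs have the same linear dynamics, of any order, and may exchange any number of variables. The trajectory is the response to the load step $I_L$.

We say that the protocol \emph{works for two DGUs} if, for every sufficiently small $a_{12}>0$, there is a line resistance such that the two-DGU mG has bounded voltages and achieves current sharing for all loads.

\begin{theorem}\label{thm:linear}
Let \eqref{eq:protocol} work for two DGUs, and let $n\ge1$.
\begin{enumerate}[(i)]
\item Let the electrical and communication graphs be the same path with $N=5n+1$ nodes. There are conductances and link weights in $(0,1]$ such that a load step of $(-1)^n$ at one end drives some output current above $4^n-1$.
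\item There are a mG with $N=5n+5$ and connected graphs, a DGU $i$, and a number $\delta$ with $|\delta|\le2/(4^n-1)$, such that multiplying $y_i$ by $1+\delta$ in \eqref{eq:protocol} gives a closed loop with a positive eigenvalue.
\item For \eqref{eq:linear} with $F_i=1$, a unit load step at one DGU never produces a current of magnitude above $3\cdot4^N$, whatever the graphs and weights.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

By (i) and (iii), the worst peak current of \eqref{eq:linear} is exponential in $N$. The mechanism is as follows. Weak lines split the mG into groups that must each balance their own load. Weak links split it into different groups, within which the currents are equalized. Suppose that four DGUs of an electrical group copy a current $c$ from outside the group. The fifth must then supply $-4c$, and this value is copied in turn by four DGUs of the next group.

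\subsection{Rectified consensus dynamics}
We keep only the positive part of \eqref{eq:linear}, and allow non-ideal communication:
\begin{equation}\label{eq:rect}
\tfrac{d}{dt}\Delta V_i=u_i,\qquad
u_i(t)=\Big[\sum_j a_{ij}(t)\big(y_j(t-\tau_{ij}(t))-y_i(t)\big)\Big]_+,\qquad t\ge0 .
\end{equation}
We set $u=0$ for $t<0$.

\begin{ass}\label{ass:comm}
The functions $a_{ij}\ge0$ and $\tau_{ij}\in[0,\tau]$ are measurable, and $\sum_j a_{ij}(t)\le k_i$. There are $T_c,a_0>0$ such that, for every interval $J\subset[0,\infty)$ of length $T_c$, the arcs with $\int_J a_{ij}\ge a_0$ form a strongly connected digraph.
\end{ass}

No symmetry is required. A lost packet can be modeled by setting $a_{ij}=0$, or by holding the last received value, whose age is then $\tau_{ij}$. The DGUs need not know $\tau$, $T_c$, $a_0$ or $N$.

Under Assumption~\ref{ass:plant}, voltages that start from rest are nondecreasing. On the region $V\ge V(0)$, the closed-loop equations are locally Lipschitz and have linear growth. Hence the solution is unique and exists for all $t\ge0$.

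\section{Analysis of the complete system}\label{sec:analysis}
We first treat ideal mGs, where the argument is short and the constants are explicit. Throughout, $\bar y=\sum_i r_iy_i/r_\Sigma$ is the total load divided by the total rating.

\subsection{Unit-gain primary loops}
Consider laws $u_i=\phi\big(y_i;(y_j)_{j\in\mathcal N_i^c}\big)$, where $\mathcal N_i^c$ is the set of neighbors in a connected undirected communication graph. For each number of neighbors, we require that $\phi$ be continuous, symmetric in the neighbors, and zero when all its arguments coincide.

\begin{prp}\label{prp:necessary}
Such a law is overload-free for all ideal mGs, communication graphs and loads if and only if $\phi\ge0$, with equality whenever $y_i\ge y_j$ for all $j\in\mathcal N_i^c$. In that case $\max_i y_i$ is nonincreasing.
\end{prp}
\begin{proof}
Suppose that the conditions hold. At a node attaining the maximum we have $u_i=0$, so $r_i\dot y_i=-\sum_{j\in\mathcal N_i^{el}}u_j/R_{ij}\le0$. Since $y$ is $C^1$, its maximum is nonincreasing.

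Conversely, fix values at a node $i$ and at its communication neighbors. Add a node $b$ that communicates with one of these neighbors, and a node $a$ that communicates only with $b$. Any initial currents can be realized by a choice of loads. We take $y_a=y_b$, so that $u_a=0$.

If $u_i<0$, let $y_a$ be the largest current and let $i$ be the only electrical neighbor of $a$. Then $\dot y_a(0)>0$. If instead $u_i>0$ while $y_i$ is at least as large as its neighbors' values, let $y_a=y_i$ and let $a$ be the only electrical neighbor of $i$. Then $\dot y_i(0)>0$. In both cases the maximum increases.
\end{proof}

Thus an overload-free law of this class increases $\langle V\rangle$ whenever it acts. It cannot obtain voltage balancing from conservation of $\langle V\rangle$, as \eqref{eq:linear} does. The next result bounds the increase and the convergence time.

\begin{prp}\label{prp:explicit}
Consider an ideal mG under \eqref{eq:rect}, with no delays and $a_{ij}=c_{ij}/r_i$. Let the $c_{ij}$ be constant weights of a connected undirected graph with Laplacian $\LL$. Let $\mathcal R_{el}$ and $\mathcal R_c$ be the largest effective resistances of the two graphs. Put $e=\max_iy_i-\bar y$ and $S=(\mathcal R_c\,y^T\LL y)^{1/2}$. If $e(0)>0$, then
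\begin{gather*}
\osc y(t)\le S(0)\exp\Big(-\frac{t}{r_\Sigma^2\mathcal R_{el}\mathcal R_c}\Big),\\
0\le V_i(t)-V_i(0)\le\mathcal R_{el}\,r_\Sigma\,e(0)\Big(1+\log\frac{S(0)}{e(0)}\Big).
\end{gather*}
\end{prp}
\begin{proof}
As in the previous proof, $e$ is nonincreasing. By \eqref{eq:reff}, $e\le\osc y\le S$. Let $\psi=-D\LL y$, so that $u=[\psi]_+$, and let $\mathcal E=y^T\LL y$. Since $\sum_i r_i\psi_i=0$, some entry of $u$ is zero. Also $(\psi_i-\psi_j)(u_i-u_j)\ge(u_i-u_j)^2$. Hence \eqref{eq:ideal} and \eqref{eq:reff} give
\[
\dot{\mathcal E}=-2\psi^T\MM u\le-2u^T\MM u\le-2\|u\|^2/\mathcal R_{el}.
\]
Moreover, $\mathcal E=\sum_i r_i\psi_i(\max_jy_j-y_i)\le r_\Sigma e\|u\|$. As long as $S>0$, we obtain
\[
-\frac{\dot S}{S}\ge\frac{\|u\|^2}{\mathcal R_{el}\mathcal E}
\ge\frac{\|u\|}{\mathcal R_{el}r_\Sigma e}
\ge\frac{\mathcal E}{\mathcal R_{el}r_\Sigma^2e^2}
\ge\frac1{r_\Sigma^2\mathcal R_{el}\mathcal R_c}.
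\]
This proves the first bound. The first two inequalities of the chain also give
\[
\int_0^\infty\|u\|\,dt\le\mathcal R_{el}r_\Sigma\int_0^{S(0)}\frac{\min\{e(0),\sigma\}}{\sigma}\,d\sigma,
\]
which is the second bound.
\end{proof}

\begin{rmk}
On a path with unit ratings and weights, the guaranteed rate is at least $N^{-4}$, while the rate of \eqref{eq:linear} is at most $\pi^4N^{-4}$. Now start from equal voltages, with load $0$ at one end and $1$ elsewhere. Current sharing requires an end-to-end voltage difference of $(N-1)/2$, and the bound on the increase is $O(N\log N)$. So this bound cannot be improved in general by more than a logarithmic factor.
\end{rmk}

\subsection{Dynamic primary loops, inductive lines and non-ideal communication}
When there are lags, the current of a DGU can keep growing after its reference has stopped. The effect of $\Delta V_i$ on $y_i$ is bounded by the local transfer function
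\[
H_i(s)=\frac{F_i(s)}{r_i}\Big(G_i+\sum_{j\in\mathcal N_i^{el}}\frac1{R_{ij}+sL_{ij}}\Big).
\]
\begin{ass}[Local test]\label{ass:gain}
For each $i$ there is $\lambda_i>0$ such that all poles of $H_i$ have real part less than $-\lambda_i$, and $k_iH_i(-\lambda_i)\le\lambda_i$.
\end{ass}

\begin{rmk}
Small gains always pass the test, and all gains pass it if $F_i=1$ and the lines are resistive. If $F_i$ is a cascade of lags, let $T_i$ be the sum of its time constants plus $\max_jL_{ij}/R_{ij}$. Taking $\lambda_i=1/(2T_i)$ gives $H_i(-\lambda_i)\le2H_i(0)$, so a sufficient condition is
\[
4\,k_i\,T_i\,H_i(0)\le1 .
\]
For one lag and resistive lines, this is critical damping of the loop $s+k_iH_i(s)=0$. Beyond it, a DGU with load slope $G_i$ and frozen neighboring voltages overshoots a constant current that it follows with gain $k_i$.
\end{rmk}

Let $f_i$ and $\mu_{ij}$ be the impulse responses of $F_i(s)$ and $F_i(s)/(R_{ij}+sL_{ij})$. They are nonnegative measures of masses $1$ and $1/R_{ij}$. We put $\mu_{ij}=0$ if there is no line. Starting from rest,
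\begin{equation}\label{eq:ydot}
r_i\dot y_i=\sum_j(\mu_{ij}*u_i-\mu_{ji}*u_j)+r_iw_i,
\end{equation}
where $r_iw_i=I_{Li}'(V_i)\,(f_i*u_i)\le G_i\,(f_i*u_i)$. We shall also use \eqref{eq:ydot} with other disturbances $w$. Define
\[
\kappa_i=\frac1{r_i}\Big(G_if_i+\sum_j\mu_{ij}\Big),\qquad p_i=\frac1{r_i}\sum_j\mu_{ji}*u_j\ge0 .
\]
The measure $\kappa_i$ is the impulse response of $H_i$, and $p_i$ is the rate at which the electrical neighbors relieve DGU $i$.

The key step is to add to $y_i$ an upper bound on the growth that is still to come from past actions of DGU $i$:
\[
m_i(t)=\int\kappa_i(d\sigma)\int_0^\sigma e^{\lambda_i(\sigma-s)}u_i(t-s)\,ds\ge0,\qquad z_i=y_i+m_i .
\]
These variables are used only in the analysis. Differentiation gives
\begin{equation}\label{eq:mdot}
\dot m_i=H_i(-\lambda_i)\,u_i-\kappa_i*u_i-\lambda_im_i .
\end{equation}
Finally, we set
\[
Z(t)=\max_i\ \sup_{t-\tau\le s\le t}z_i(s),\qquad e(t)=Z(t)-\bar y(t)\ge0 .
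\]

\begin{prp}\label{prp:max}
Let $u$ be given by \eqref{eq:rect}, under Assumptions~\ref{ass:plant}--\ref{ass:gain}. Suppose that $\dot y_i\le\kappa_i*u_i-p_i+\omega$ for all $i$, where $\omega\ge0$ is locally integrable. Then, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:max}
z_i(t)\le Z(t_0)+\int_{t_0}^t\omega(s)\,ds-\int_{t_0}^te^{-\lambda_i(t-s)}p_i(s)\,ds .
\end{equation}
\end{prp}
\begin{proof}
All currents appearing in \eqref{eq:rect} are at most $Z(t)$, so $0\le u_i\le k_i(Z-y_i)$. With \eqref{eq:mdot} and the local test, this gives
\[
\dot z_i\le\lambda_i(Z-y_i)-\lambda_im_i-p_i+\omega=\lambda_i(Z-z_i)-p_i+\omega .
\]
Let $\Omega(s)=Z(t_0)+\int_{t_0}^s\omega$. Let $c\ge0$ be the smallest number such that $z_i\le\Omega+c$ on $[t_0,t]$ for all $i$. Since $\Omega$ is nondecreasing, $Z\le\Omega+c$ on this interval as well. Hence $b_i=\Omega+c-z_i$ satisfies
\[
\dot b_i\ge-\lambda_ib_i+p_i,\qquad b_i(t_0)\ge c .
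\]
If $c>0$, every $b_i$ has a positive minimum on $[t_0,t]$, which contradicts the minimality of $c$. So $c=0$, and integration gives \eqref{eq:max}.
\end{proof}

\begin{prp}\label{prp:iss}
Under Assumptions~\ref{ass:plant}--\ref{ass:gain}, there are $C,\beta>0$ with the following property. If $u$ is given by \eqref{eq:rect} and $y$ satisfies \eqref{eq:ydot} with any locally integrable $w$ and any bounded history on $[-\tau,0]$, then
\[
\osc y(t)+\|u(t)\|\le Ce^{-\beta t}e(0)+C\int_0^te^{-\beta(t-s)}\|w(s)\|\,ds .
\]
\end{prp}
\begin{proof}
See Appendix~\ref{app:iss}.
\end{proof}

\begin{theorem}\label{thm:main}
Let the mG \eqref{eq:plant}, \eqref{eq:rect} start from rest, under Assumptions~\ref{ass:plant}--\ref{ass:gain}. Then:
\begin{enumerate}[(i)]
\item the trajectory is overload-free;
\item current sharing is achieved, and all voltages converge to finite limits;
\item if the loads are constant, the convergence is exponential.
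\end{enumerate}
\end{theorem}
\begin{proof}
Since $r_iw_i\le G_i(f_i*u_i)$, Proposition~\ref{prp:max} applies with $\omega=0$. It gives $y_i(t)\le z_i(t)\le Z(0)=\max_jy_j(0)$, which is (i).

The voltages are nondecreasing, and so are $\Phi_i(V_i(t))$ and $\Psi_i(V_i(t))$. The latter are bounded by assumption. The former are bounded too, because
\[
\sum_i\Phi_i(V_i)=\sum_ir_iy_i+\sum_i\Psi_i(V_i)
\]
is bounded above by (i). Each load current therefore has finite total variation in time, that is, $w\in L^1$. Proposition~\ref{prp:iss} gives $\osc y\to0$ and $u\in L^1$. Since $\dot V_i=f_i*u_i$, this proves (ii). For constant loads $w=0$, and the same estimate proves (iii).
\end{proof}

\begin{rmk}
On the ideal mGs and load steps of Theorem~\ref{thm:linear}(i), the rectified law keeps all currents at most $1$. Their sum is constant, so they also stay at least $-N$. Part (i) of Theorem~\ref{thm:main} uses only $0\le u_i\le k_i(Z-y_i)$. It therefore holds for every solution if transmitted currents are rounded down by a quantizer.
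\end{rmk}

\subsection{Voltage balancing}
We now take $\Delta V_i=x_i-\xi_i$, where $\dot x_i=u_i$ is the rectified input in \eqref{eq:rect} and
\begin{equation}\label{eq:outer}
\dot\xi_i=\gamma(t)\sum_jb_{ij}\big(\xi_j(t-\sigma_{ij}(t))-\xi_i(t)\big)+\gamma(t)^2\,(V_i-V_{ref}),
\qquad \xi_i=0\ \text{ for }t\le0 .
\end{equation}
The delays $\sigma_{ij}\in[0,\tau]$ are measurable. The constant weights $b_{ij}\ge0$ define a strongly connected digraph and satisfy $\sum_jb_{ij}=\sum_jb_{ji}$, as symmetric weights do. The common gain $\gamma:[0,\infty)\to(0,1]$ is $C^1$ and nonincreasing, with $\int_0^\infty\gamma^2=\infty$.

\begin{theorem}\label{thm:balance}
Let the loads be constant and let the mG start from rest, under Assumptions~\ref{ass:plant}--\ref{ass:gain}. There are $\gamma_*,C>0$, independent of $\gamma$, the loads and the initial voltages, such that:
\begin{enumerate}[(i)]
\item if $\lim_{t\to\infty}\gamma(t)<\gamma_*$, then the voltages converge, and both current sharing and voltage balancing are achieved;
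\item if $\gamma(0)<\gamma_*$, then for all $i$ and $t\ge0$,
\[
y_i(t)\le\max_jy_j(0)+C\gamma(0)\big(\osc y(0)+\|V(0)-V_{ref}\one\|\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:balance}.
\end{proof}

Both goals of \cite{tucci}, with the unweighted voltage average, are thus met for arbitrary ratings and unrelated graphs. The constants $\gamma_*$ and $C$ depend on the mG and on its communication network. The choice $\gamma(t)=(1+t)^{-1/2}$ satisfies (i) on every network, at the price of a common clock and a response that slows down over time.

\subsection{Plug-and-play design of secondary control}
The test for DGU $i$ uses its rating, primary loop, load slope, incident lines and total link weight $k_i$. When a DGU is added, only that DGU and its electrical neighbors must perform the test. Its communication neighbors only have to keep $\sum_ja_{ij}\le k_i$. Removing a line decreases $H_i(-\lambda_i)$, so a test that was passed remains valid.

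Suppose that, after such an operation, $\mathcal G_{el}$ is connected, Assumptions~\ref{ass:plant}--\ref{ass:gain} hold and the loads are constant. The free response of the lines and primary loops enters \eqref{eq:ydot} as an exponentially decaying $w$. By Proposition~\ref{prp:iss}, the law \eqref{eq:rect} restores current sharing exponentially, with no reset of the integrators. The switching transient itself need not be overload-free. Its effect is bounded by \eqref{eq:max} with $\omega=\|w\|$.

\section{Conclusions}
Linear consensus protocols can amplify a load step exponentially in the number of DGUs. With monotone primary loops and a local gain test, rectified consensus shares the load from rest without exceeding the largest initial per-unit current, even over directed, delayed and intermittent links.

Outside the setting of Proposition~\ref{prp:explicit}, our bounds on the convergence time and on the voltage increase can be very large, and we have not imposed hard voltage limits. Voltage balancing has been proved only for constant-current loads. Removing these restrictions and testing the controller on hardware remain open.

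\appendix
\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Let $K(s,\lambda)=-C(\lambda)(sI-A(\lambda))^{-1}B(\lambda)$. The Laplace transform of the currents satisfies
\[
s\hat y(s)=\mathcal S(s)I_L,\qquad \mathcal S(s)=\big(I+\MM K(s,\LL)\big)^{-1}.
\]
For two DGUs with equal loads, boundedness of the voltages shows that $K(s,0)$ is bounded as $s\downarrow0$. With opposite loads, current sharing and the final value theorem show that $|K(s,2a_{12})|\to\infty$ for all small $a_{12}>0$. Since $K$ is a nonzero rational function, there is an integer $m$ such that $s^mK(s,\lambda)$ has a finite nonzero limit for all but finitely many $\lambda$. It follows that $m\ge1$.

For a partition $\mathcal P$ of the nodes, let $X_{\mathcal P}$ be the matrix whose columns are the indicator vectors of its blocks.

\begin{lem}\label{lem:proj}
Let the blocks of $\mathcal P$ be connected in the electrical graph, and those of $\mathcal Q$ in the communication graph. Suppose that $X_{\mathcal P}^TX_{\mathcal Q}$ is square and invertible, and put
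\[
\Pi=X_{\mathcal Q}(X_{\mathcal P}^TX_{\mathcal Q})^{-1}X_{\mathcal P}^T .
\]
Then there are edge weights in $(0,1]$ and a real $s>0$, not an eigenvalue of $A(\LL)$, for which $\mathcal S(s)$ is arbitrarily close to $\Pi$.
\end{lem}
\begin{proof}
Let $\MM_0$ and $\LL_0$ be Laplacians with weights in $(0,1]$ on the edges inside the blocks of $\mathcal P$ and $\mathcal Q$, respectively, and zero weights elsewhere. Scale $\LL_0$ down so that its nonzero eigenvalues avoid the finitely many exceptional values of $\lambda$. As $s\downarrow0$, the matrix $s^mK(s,\LL_0)$ tends to a symmetric matrix $K_0$ with kernel $\Range X_{\mathcal Q}$.

By the invertibility hypothesis, $\Range K_0=\Ker X_{\mathcal Q}^T$ meets $\Ker\MM_0=\Range X_{\mathcal P}$ only in zero. Hence $\MM_0K_0$ has kernel $\Range X_{\mathcal Q}$ and, by counting dimensions, range $\Ker X_{\mathcal P}^T$. The same hypothesis makes these two subspaces complementary, and $\Pi$ projects onto the first along the second. Therefore $(I+q\MM_0K_0)^{-1}\to\Pi$ as $q\to\infty$.

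Choose $q$ large, then $s$ small, and take $\MM=qs^m\MM_0$ and $\LL=\LL_0$. For small $s$, the weights are at most one and $s$ is not an eigenvalue of $A(\LL_0)$. Finally, give the remaining edges small positive weights. At this fixed $s$, the matrix $\mathcal S(s)$ depends continuously on them.
\end{proof}

The vector $\Pi I_L$ is constant on the blocks of $\mathcal Q$ and has the same sum as $I_L$ on each block of $\mathcal P$.

\paragraph{Proof of (i).}
Number the nodes $0,\dots,5n$ along the path. For $h=0,\dots,n$, take
\[
P_h=\{5h-4,\dots,5h\},\qquad Q_h=\{5h,\dots,5h+4\},
\]
omitting indices outside the path. The matrix $X_{\mathcal P}^TX_{\mathcal Q}$ is triangular with unit diagonal. The values $c_h$ of $\Pi\mathbf e_0$ on $Q_h$ satisfy $c_0=1$ and $4c_{h-1}+c_h=0$, so $c_n=(-4)^n$. For $I_L=(-1)^n\mathbf e_0$, Lemma~\ref{lem:proj} gives weights and $s>0$ with $(\mathcal S(s)I_L)_{5n}>4^n-1$.

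Suppose that all currents stayed at most $4^n-1$. They would be bounded, because their sum is constant. Their Laplace transforms would then converge at $s$, and
\[
(\mathcal S(s)I_L)_{5n}=\int_0^\infty se^{-st}y_{5n}(t)\,dt\le4^n-1,
\]
a contradiction.

\paragraph{Proof of (ii).}
Add four nodes $a,b,a',b'$ and let both graphs be complete. Add $a,b$ to $P_0$ and $a,a'$ to $Q_n$. Create the blocks $P_{n+1}=\{a',b'\}$ and $Q_{n+1}=\{b,b'\}$. A vector with values $c_h$ on $Q_h$ has the $\mathcal P$-block sums
\[
c_0+c_n+c_{n+1},\qquad 4c_{h-1}+c_h\quad(1\le h\le n),\qquad c_n+c_{n+1}.
\]
These sums determine $c$, so Lemma~\ref{lem:proj} applies. Solving with the sums $(1,0,\dots,0)$ gives $\Pi_{aa}=(-4)^n$.

With $D_\delta=I+\delta\mathbf e_a\mathbf e_a^T$, the closed-loop characteristic polynomial is
\[
\chi_\delta(s)=\det\big(sI-A(\LL)\big)\det\big(I+D_\delta\MM K(s,\LL)\big).
\]
The rank-one determinant formula gives $\chi_\delta(s)/\chi_0(s)=1+\delta(1-\mathcal S_{aa}(s))$. For $\delta=2/((-4)^n-1)$, Lemma~\ref{lem:proj} makes this ratio close to $-1$ at some $s>0$. One of the monic polynomials $\chi_0$, $\chi_\delta$ is then negative at $s$, and so has a positive root.

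\paragraph{Proof of (iii).}
Here $y(t)=e^{-t\MM\LL}I_L$ and $\mathcal S(s)=(I+\MM\LL/s)^{-1}$. The eigenvalues of $\MM\LL$ are real and nonnegative, since it is a product of two positive semidefinite matrices.

Let $B_c$ and $W_c$ be the incidence and weight matrices of the communication graph, and put $U=\MM B_cW_c/s$. Then $\mathcal S=I-U(I+B_c^TU)^{-1}B_c^T$, so
\[
\det(I+\MM\LL/s)\,\mathcal S_{ij}(s)=\det\begin{bmatrix}I+B_c^TU&B_c^T\mathbf e_j\\ \mathbf e_i^TU&\mathbf e_i^T\mathbf e_j\end{bmatrix}.
\]
Let $F$ and $H$ range over sets of links and of lines of equal size. Write $B_F$, $B_H$ for their incidence matrices, $g_{FH}$ for the product of all their weights, and $d_{FH}=\det(B_H^TB_F)$. Expansion in principal minors and the Cauchy--Binet formula give
\begin{align*}
\det(I+\MM\LL/s)&=\sum_{F,H}s^{-|F|}g_{FH}\,d_{FH}^2,\\
\det(I+\MM\LL/s)\,\mathcal S_{ij}(s)&=\sum_{F,H}s^{-|F|}g_{FH}\,d_{FH}\det\big([B_F\ \mathbf e_i]^T[B_H\ \mathbf e_j]\big).
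\end{align*}
Each $d_{FH}$ is an integer, so $|d_{FH}|\le d_{FH}^2$, and it vanishes unless $|F|<N$. The last determinant has modulus at most $2^{|F|}$, by the Cauchy--Schwarz and Hadamard inequalities. For $|\arg s|\le2\pi/3$ and $\lambda\ge0$ we have $|s|+\lambda\le2|s+\lambda|$. In this sector, therefore,
\[
|\mathcal S_{ij}(s)|\le2^N\,\frac{\det(I+\MM\LL/|s|)}{|\det(I+\MM\LL/s)|}\le4^N .
\]
Finally, $e^{-t\MM\LL}=\frac1{2\pi\mathrm i}\int e^{st}\mathcal S(s)\,ds/s$ along the rays $\arg s=\pm2\pi/3$, joined within the sector by the arc $|s|=1/t$. On this contour $\frac1{2\pi}\int|e^{st}|\,|ds|/|s|<3$. \qed

\section{Proof of Proposition~\ref{prp:iss}}\label{app:iss}
The idea is that a lasting imbalance forces some reference to rise by a large amount. Voltage differences are bounded, so all references must rise. Every DGU is then relieved by its electrical neighbors, and $Z$ decreases.

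Below, $C$ denotes constants that depend only on the plant and on the constants in Assumptions~\ref{ass:comm} and~\ref{ass:gain}. They do not depend on the length $T$ introduced next. The nonnegative numbers $r_i(Z-y_i)$ sum to $r_\Sigma e$. Also $m_i\le Z-y_i$ and $u_i\le k_i(Z-y_i)$. Hence
\begin{equation}\label{eq:bye}
|y_i-\bar y|+m_i+u_i\le Ce .
\end{equation}

Choose $T_0$ so that every $\mu_{ij}$ has at least half of its mass in $[0,T_0]$. Let $T=\tau+qT_c$, with an integer $q$ to be chosen, and let $T'=T+T_0+\tau$. Consider any interval of length $T'$ in $[0,\infty)$ and relabel it $[0,T']$. The input before this interval is nonnegative but need not vanish. Put
\[
W=\int_0^{T'}\|w\|,\qquad E=e(0)+2W,\qquad \rho_i=\int_0^Tu_i .
\]
By \eqref{eq:ydot}, $|\dot{\bar y}|\le\|w\|$, and Proposition~\ref{prp:max} applies with $\omega=\|w\|$. Thus
\begin{equation}\label{eq:almost}
e(t')\le e(t)+2W\qquad(0\le t\le t'\le T').
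\end{equation}
In particular, $e\le E$ on the interval.

\paragraph{Step 1: all references rise by nearly the same amount.}
By Fubini's theorem,
\[
\int_0^T\mu_{ij}*u_i=\frac{\rho_i}{R_{ij}}+q_{ij}(0)-q_{ij}(T),\qquad q_{ij}(t)=\int\mu_{ij}(d\sigma)\int_{t-\sigma}^tu_i .
\]
Here $0\le q_{ij}\le r_im_i\le CE$. By \eqref{eq:bye}, $\|y(T)-y(0)\|\le CE$. Integrating \eqref{eq:ydot} therefore gives $\|\MM\rho\|\le CE$. Since $\mathcal G_{el}$ is connected,
\begin{equation}\label{eq:step1}
\osc\rho\le C_1E .
\end{equation}

\paragraph{Step 2: imbalance makes the references rise.}
The same identity shows that the total variation of each $y_i$ on $[0,T]$ is at most $C(\|\rho\|+E)$. Integrating \eqref{eq:mdot} gives
\[
\int_0^T(\kappa_i*u_i+\lambda_im_i)\le m_i(0)+H_i(-\lambda_i)\rho_i .
\]
So the integral and the total variation of $m_i$ are also at most $C(\|\rho\|+E)$.

Split $[\tau,T]$ into $q$ intervals $J$ of length $T_c$. Let $v_J$ be the sum of the total variations of all $y_i$ and $m_i$ on $J$ extended by $\tau$ to the left. These extended intervals have bounded overlap, so $\sum_Jv_J\le C(\|\rho\|+E)$. With $\bar a_{ij}=\int_Ja_{ij}$, the law \eqref{eq:rect} gives, for every $t\in J$,
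\[
\int_Ju_i\ge\sum_j\bar a_{ij}\big(y_j(t)-y_i(t)\big)-Cv_J .
\]

We claim that $\max_i\sum_j\bar a_{ij}(y_j-y_i)\ge c_0\osc y$ for a fixed $c_0>0$. It suffices to consider $\min y=0$ and $\max y=1$. By strong connectivity, there are $i,j$ with $y_i=0<y_j$ and $\bar a_{ij}\ge a_0$, so the maximum is positive. The normalized vectors $y$ and the matrices $\bar a$ allowed by Assumption~\ref{ass:comm} form compact sets. The claim follows by continuity.

Consequently $\osc y(t)\le C(\int_J\sum_iu_i+v_J)$ for $t\in J$. Also $e(t)\le\osc y(t)+\sum_im_i(t)+v_J$. Integrating over $J$ and summing gives
\begin{equation}\label{eq:step2}
\int_\tau^Te\le C_2(\|\rho\|+E).
\end{equation}

\paragraph{Step 3: rising references lower the maximum.}
Fix $q$ so that $T-\tau\ge2C_2(C_1+2)$. If $e(t)\le E/2$ for some $t\in[0,T]$, then \eqref{eq:almost} gives $e(T')\le e(0)/2+3W$.

Otherwise \eqref{eq:step2} gives $\|\rho\|\ge(C_1+1)E$, and \eqref{eq:step1} gives $\rho_j\ge E$ for every $j$. Each DGU $i$ has an electrical neighbor $j$, so the choice of $T_0$ yields
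\[
\int_0^{T+T_0}p_i\ge\frac{E}{2r_iR_{ij}} .
\]
By \eqref{eq:max}, $z_i(t)\le Z(0)+W-cE$ for all $i$ and all $t\in[T'-\tau,T']$. Here $c\in(0,1/2]$ depends on the now fixed $T'$, but not on the trajectory. Hence $e(T')\le(1-c)E$.

In both cases $e(T')\le(1-c)e(0)+3W$. We iterate this over consecutive intervals, use \eqref{eq:almost} at intermediate times, and conclude with \eqref{eq:bye}. \qed

\section{Proof of Theorem~\ref{thm:balance}}\label{app:balance}
The closed-loop equations are globally Lipschitz, so the solution exists for all times. Fix $T>0$ and write $|g|_1=\int_0^T\|g\|$. All constants below are independent of $T$, $\gamma$, the loads and the initial voltages. Put
\[
\nu=V-V_{ref}\one,\qquad \Delta_0=\osc y(0)+\|\nu(0)\|,\qquad
\mathcal J=\gamma(0)\|\nu(0)\|+|\gamma u|_1+|\gamma\dot\xi|_1 .
\]

\paragraph{Step 1: the outer loop moves all references almost equally.}
Let $\BB$ be the Laplacian of the weights $b_{ij}$, and let $\theta=-\BB\xi+\gamma\nu$. Then $\dot\xi=\gamma\theta+\gamma d$, where the delay error satisfies $\|d(t)\|\le C\int_{t-\tau}^t\|\dot\xi\|$. Moreover, $\dot\nu_i=f_i*(u_i-\dot\xi_i)$. Since $\gamma$ is nonincreasing, Fubini's theorem gives
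\[
|\gamma d|_1+|\gamma\dot\nu|_1\le C\mathcal J,\qquad
|\dot\gamma\nu|_1\le\gamma(0)\|\nu(0)\|+|\gamma\dot\nu|_1\le C\mathcal J .
\]
So the supremum and the total variation of $\gamma\nu$ on $[0,T]$ are at most $C\mathcal J$. We have
\[
\dot\theta=-\gamma\BB\theta-\gamma\BB d+\tfrac d{dt}(\gamma\nu),\qquad\theta(0)=\gamma(0)\nu(0).
\]
The digraph is balanced and strongly connected. Hence $\langle\theta\rangle=\gamma\langle\nu\rangle$, and $e^{-t\BB}$ decays exponentially on the vectors of zero average. Variation of constants in the time variable $\int_0^t\gamma$ gives $|\gamma(\theta-\langle\theta\rangle\one)|_1\le C\mathcal J$. Therefore
\begin{equation}\label{eq:split}
\dot\xi=\alpha\one+\eta,\qquad\alpha=\gamma^2\langle\nu\rangle,\qquad|\eta|_1\le C\mathcal J .
\end{equation}
Extend $\alpha$ by zero to $t<0$. Since $\alpha=\gamma\langle\gamma\nu\rangle$ and $\gamma\le1$ is monotone, its total variation on $(-\infty,T]$ is at most $C\mathcal J$. Each kernel $\mu$ among the $f_i$ and $\mu_{ij}$ has a finite first moment. It follows that
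\begin{equation}\label{eq:slow}
\big|\mu*\alpha-\mu([0,\infty))\,\alpha\big|_1\le C\mathcal J .
\end{equation}

\paragraph{Step 2: closing the loop.}
The currents satisfy \eqref{eq:ydot} with
\[
r_iw_i=-\sum_j(\mu_{ij}*\dot\xi_i-\mu_{ji}*\dot\xi_j).
\]
The measures $\mu_{ij}$ and $\mu_{ji}$ have the same mass, so \eqref{eq:split} and \eqref{eq:slow} give $|w|_1\le C\mathcal J$. Since $e(0)\le\osc y(0)$, Proposition~\ref{prp:iss} gives $|u|_1\le C(\Delta_0+\mathcal J)$.

Averaging the equation for $\dot\nu$ and using \eqref{eq:split} and \eqref{eq:slow} again, we find
\[
\tfrac d{dt}\langle\nu\rangle=-\gamma^2\langle\nu\rangle+h,\qquad|h|_1\le C(\Delta_0+\mathcal J).
\]
Hence $|\alpha|_1\le|\langle\nu(0)\rangle|+|h|_1$. Altogether,
\begin{equation}\label{eq:smallgain}
|u|_1+|\dot\xi|_1\le C_*\big(\Delta_0+|\gamma u|_1+|\gamma\dot\xi|_1\big).
\end{equation}

Set $\gamma_*=1/(2C_*)$. In case (i), $\gamma\le\gamma_*$ after some time $t_0$. The contribution of $[t_0,T]$ to the right side of \eqref{eq:smallgain} can be absorbed by the left side. Letting $T\to\infty$ shows that $u$, $\dot\xi$, $w$ and $\alpha$ are integrable. Proposition~\ref{prp:iss} then gives current sharing. Since $\dot\nu$ is integrable, $\nu$ converges. The limit of $\langle\nu\rangle$ is zero, because $\int\gamma^2|\langle\nu\rangle|<\infty$ while $\int\gamma^2=\infty$.

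In case (ii), \eqref{eq:smallgain} gives $|u|_1+|\dot\xi|_1\le2C_*\Delta_0$. Hence $|w|_1\le C\mathcal J\le C\gamma(0)\Delta_0$ for every $T$. Proposition~\ref{prp:max} with $\omega=\|w\|$ completes the proof. \qed

\end{document}
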